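# Monotonicity and Bracketing in Correlated Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solution concepts for finite games that may predict correlated play. We assume anonymity, that solutions of separate games can be combined independently, and that no player can obtain a first-order dominant payoff lottery by permuting her actions. Every such concept refines one of three: correlated equilibrium with CARA expected utility, a weighted-utility variant, or a new logit correlated equilibrium whose CARA coefficient may be infinite. For finite parameters, these concepts are maximal under the axioms, and the logit ones are convex sets that uncoupled players can learn in every game. Under an interim monotonicity axiom instead, we extend the characterization of statistic response equilibria to correlated play and to any class of games closed under composition and permutation of players.

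## 1 Introduction

A driver follows a navigation app in the morning and a stock newsletter in the afternoon. Other people receive related advice in both settings, so her actions are correlated with theirs. Still, traffic has nothing to do with the market, and an analyst who has a prediction for each should be allowed to put the two side by side.

Sandomirskiy, Sung, Tamuz, and Wincelberg (2025), henceforth SSTW, call this *bracketing*. For players who randomize independently, they combine it with anonymity and with monotonicity in stochastic dominance. What remains are refinements of *statistic response equilibria*: Nash or logit equilibria in which a monotone additive statistic replaces the expectation. They leave open what happens under correlation, where it is not even clear what monotonicity should mean.

We propose an axiom and determine its consequences. Correlated equilibrium says that no *function* of a player's recommendation earns more than obedience. We ask only that no *permutation* of her actions yield a first-order dominant lottery. We call this *permutation-monotonicity*. For independent play, its restriction to transpositions is exactly the distribution-monotonicity axiom of SSTW.

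To begin, we compare lotteries by their means. Bracketing and anonymity then leave only refinements of correlated equilibrium and of a new concept, *logit correlated equilibrium* (Theorem 1). In the latter, a player's regret for not replacing $b$ by $a$ is bounded by a multiple of the log-odds of $a$ against $b$.

Our main result uses stochastic dominance alone (Theorem 2). Every anonymous, permutation-monotone concept that permits bracketing refines a member of one of three families, with at most two parameters each. In two of them, all players in all games use one expected utility function with constant absolute risk aversion (CARA), or, in the logit family, one of its two extreme limits. The remaining family uses weighted utility, and requires all of a player's recommendations to be equally valuable to her. For finite parameters the classification is exact: each listed concept satisfies the axioms, and no larger concept does. In the two extreme limits we prove an upper bound only.

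Two consequences follow. Adding invariance to the unit of payoffs, and one unplayed action in one game, makes ordinary correlated equilibrium the largest admissible concept (Corollary 1). None of these axioms mentions an expectation. Also, for finite parameters, logit correlated equilibrium is convex, contains logit play under arbitrary private signals, and can be learned in every game (Proposition 1).

Finally, we study an interim version of monotonicity (Theorem 3). It yields correlated statistic response equilibria on any class of games closed under composition and permutation of players. This contains the main theorem of SSTW and extends it to the zero-sum and symmetric domains, which they also ask about.

### 1.1 Related literature

The closest work besides SSTW is Brandl (2026), who builds on Brandl and Brandt (2024) to characterize the correlated equilibrium of Aumann (1974). His axioms give equality with correlated equilibrium, whereas ours give containment and maximality. He assumes continuity, convex values, and consistency under convex combinations of payoffs, the last of which builds in linear utility. We assume none of these, and we allow dominated actions to be played.

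Logit equilibrium is due to McKelvey and Palfrey (1995). Černý, An, and Zhang (2022) add signals to it. Zhao, Jain, and Subramanian (2026) maximize entropy subject to obedience constraints with exogenous slack. In our concept the slack is endogenous and its form is derived from axioms.

Monotone additive statistics were characterized by Mu, Pomatto, Strack, and Tamuz (2024). The statistics in our exceptional family appear in their study of betweenness, and are weighted utilities in the sense of Chew (1983). Rabin and Weizsäcker (2009) connect bracketing to CARA within expected utility. The idea that contingent plans push toward expected utility goes back at least to Hammond (1988).

Our axiom is an ordinal analog of *passivity* in thermodynamics. Pusz and Woronowicz (1978) and Lenard (1978) showed that a state whose tensor powers are all passive is a Gibbs state or a ground state. The closed walks of Appendix C imitate heat-engine cycles, and the potentials used there are as in Rochet (1987). Lemma 4 is a relative of Pólya's positivity theorem and of Einsiedler and Tuncel (2001).

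## 2 Correlated Solution Concepts and Axioms

Fix $n\ge2$ players. A game $G=(A,u)$ has a finite set of profiles $A=\prod_iA_i$ and payoffs $u\colon A\to\mathbb R^n$. A *solution concept* $S$ assigns to every game a nonempty set $S(G)\subseteq\Delta(A)$. We read $\mu\in S(G)$ as a distribution of private recommendations, with marginals $\mu_i$. We call $S$ a *refinement* of $S'$ if $S(G)\subseteq S'(G)$ for all $G$.

In the composite game $G\otimes H$, each player picks an action in both games and receives the sum of her payoffs. The next two axioms are those of SSTW.

**Definition 1.** $S$ *permits bracketing* if $\mu\in S(G)$ and $\nu\in S(H)$ imply $\mu\times\nu\in S(G\otimes H)$. It satisfies *anonymity* if permuting the players of a game permutes its solutions accordingly.

Fix $\mu$ and a player $i$. For $a,b\in A_i$ with $\mu_i(b)>0$, let $X_{a|b}$ be the law of $u_i(a,a_{-i})$ when $a_{-i}\sim\mu(\cdot\mid b)$. This is her lottery when she is told $b$ and plays $a$. If she applies a permutation $\pi$ of $A_i$ to her recommendation, her ex ante lottery is the mixture
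$$X^\pi=\sum_{b:\ \mu_i(b)>0}\mu_i(b)\,X_{\pi(b)|b}.$$
Write $X>_{\rm FOSD}Y$ if $X$ first-order stochastically dominates $Y$ and $X\ne Y$.

**Definition 2.** $S$ satisfies *permutation-monotonicity* if there is no solution, player, and permutation $\pi$ with $X^\pi>_{\rm FOSD}X^{\rm id}$. It satisfies *expectation-monotonicity* if there is none with $\mathbb E[X^\pi]>\mathbb E[X^{\rm id}]$.

For a product distribution, $X_{a|b}=X_a$ does not depend on $b$. Transposing $a$ and $b$ then changes the ex ante lottery by
$$(\mu_i(b)-\mu_i(a))(X_a-X_b).$$
So transpositions give the distribution-monotonicity of SSTW: $X_a>_{\rm FOSD}X_b$ implies $\mu_i(a)\ge\mu_i(b)$. By the rearrangement inequality, our expectation-monotonicity also reduces to theirs. On independent play, permutation-monotonicity lies between their two axioms.

The axiom covers many kinds of behavior. Suppose that each player observes a private signal and then plays actions with higher conditional expected utility at least as often. Applying the rearrangement inequality signal by signal gives permutation-monotonicity. The signals and the strictly increasing utility function may change from one solution to the next.

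For a finitely supported lottery $X$, let
$$\widehat X(s)=\int e^{sx}\,dX(x),\qquad K_s[X]=\tfrac1s\log\widehat X(s).$$
The function $s\mapsto K_s[X]$ extends continuously to $\overline{\mathbb R}=[-\infty,\infty]$, where $K_{-\infty}$, $K_0$, and $K_\infty$ are the minimum, mean, and maximum. Each $K_s$ is additive over independent sums. For real $s$, it is the certainty equivalent of the CARA utility $f_s(x)=(e^{sx}-1)/s$, with $f_0(x)=x$.

A probability measure $m$ on $\overline{\mathbb R}$ defines a monotone additive statistic $\Phi_m=\int K_s\,dm(s)$. Given such a $\Phi$, we call $\mu$ *$\Phi$-obedient* if $\Phi[X_{a|b}]\le\Phi[X_{b|b}]$ for every player, every action $a$, and every recommended action $b$. The $K_0$-obedient distributions are the correlated equilibria, denoted $\mathrm{CE}$.

## 3 Expectation-Monotonicity and Logit Correlated Equilibrium

**Definition 3.** Let $\lambda\ge0$. Then $\mu\in\mathrm{LCE}_\lambda(G)$ if there are *tolls* $c_i\colon A_i\to\mathbb R$ such that $\mu$ is a correlated equilibrium for the payoffs $u_i(a)-c_i(a_i)$, and $\mu_i(a_i)\propto e^{\lambda c_i(a_i)}$.

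For $\lambda>0$ the tolls can be eliminated. The definition then says that all marginals have full support and
$$\mathbb E\big[u_i(a,a_{-i})-u_i(b,a_{-i})\,\big|\,b\big]\le\frac1\lambda\log\frac{\mu_i(a)}{\mu_i(b)}\qquad\text{for all }i,a,b.\tag{1}$$
For a product distribution, exchanging $a$ and $b$ changes the sign of both sides. Hence (1) holds with equality, and $\mu$ is a logit equilibrium. Under correlation the inequalities can be strict. For example, in a symmetric pure coordination game, a fair public coin over the two equilibria satisfies (1) for every $\lambda$.

**Theorem 1.** *If $S$ permits bracketing and satisfies expectation-monotonicity and anonymity, then $S$ is a refinement of $\mathrm{CE}$ or of $\mathrm{LCE}_\lambda$ for some $\lambda\ge0$. Each of these concepts satisfies the three axioms.*

The proof is in Appendix D. To see where (1) comes from, compose the game with a decision problem, in which play must be logit. Exchanging two actions of the decision problem moves probability from a higher payoff to a lower one, at a known cost. If (1) fails, a long cycle that passes through both $a$ and $b$ gains more than these costs.

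## 4 Permutation-Monotonicity and the Emergence of Expected Utility

We now define the three families.

**Definition 4.** For $s\in\mathbb R$, $\mathrm{CE}_s$ is the set of $K_s$-obedient distributions. These are the correlated equilibria for the payoffs $f_s(u_i)$.

**Definition 5.** For real $t<0<s$, let
$$\Phi_{s,t}[X]=\frac{sK_s[X]-tK_t[X]}{s-t}=\frac1{s-t}\log\frac{\widehat X(s)}{\widehat X(t)}.$$
Then $\mathrm{WCE}_{s,t}$ is the set of $\Phi_{s,t}$-obedient distributions in which, for each player, $\Phi_{s,t}[X_{b|b}]$ is the same for all recommended $b$.

**Definition 6.** For $\lambda\ge0$ and $s\in\mathbb R$, $\mathrm{LCE}_{\lambda,s}$ is the set of distributions with full-support marginals in which each player has tolls $c\colon A_i\to\mathbb R$ satisfying
$$K_s[X_{a|b}]-c(a)\le K_s[X_{b|b}]-c(b)\qquad\text{for all }a,b,\tag{2}$$
$$\mu_i(b)\,e^{s(K_s[X_{b|b}]-c(b))}\propto e^{\lambda c(b)}.\tag{3}$$

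Condition (2) is obedience after tolls. The left side of (3) is the probability of $b$ weighted by the expected marginal utility of money after $b$. So (3) says that these risk-adjusted probabilities are logit in the tolls. In particular, $\mathrm{LCE}_{\lambda,0}=\mathrm{LCE}_\lambda$.

The family has two limiting members. For $s=\pm\infty$, put
$$w_a=\mu_i(a)e^{-\lambda K_s[X_{a|a}]},\qquad r_{ab}=\lim_{t\to s}\frac{\widehat X_{a|b}(t)}{\widehat X_{a|a}(t)}\in[0,\infty].$$
Then $\mathrm{LCE}_{\lambda,s}$ consists of the distributions with full-support marginals such that, for all $i,a,b$,
$$w_br_{ab}\le w_a\ \text{ if }s=\infty,\qquad w_br_{ab}\ge w_a\ \text{ if }s=-\infty.\tag{4}$$
For every $s\in\overline{\mathbb R}$, the product distributions in $\mathrm{LCE}_{\lambda,s}$ are exactly those with $\mu_i(a)\propto e^{\lambda K_s[X_a]}$. SSTW denote this set by $\mathrm{LQRE}_{\lambda K_s}$.

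**Theorem 2.** *If $S$ permits bracketing and satisfies permutation-monotonicity and anonymity, then $S$ is a refinement of one of the following:*

1. *$\mathrm{CE}_s$, for some $s\in\mathbb R$;*
2. *$\mathrm{WCE}_{s,t}$, for some real $t<0<s$;*
3. *$\mathrm{LCE}_{\lambda,s}$, for some $\lambda\ge0$ and $s\in\overline{\mathbb R}$.*

*Conversely, every listed concept with finite parameters satisfies the three axioms, and is not a proper refinement of any concept that does.*

We do not claim the converse for $s=\pm\infty$. These cases cannot be dropped, because $\mathrm{LQRE}_{\lambda K_{\pm\infty}}$ satisfies the axioms (Appendix D).

The theorem is informative even for independent play. SSTW allow a statistic $\Phi_m$ with an essentially arbitrary measure $m$. Once all permutations are considered, $m$ can be taken to be a single atom or, for exact best responses only, two atoms with prescribed weights.

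The proof is in Appendices B–D. Its main idea is that recommendations in one game are signals on which to condition a deviation in another. Weighting outcomes by $e^{sx}$ changes which signals are typical. After many copies of a suitable game, different values of $s$ therefore put their weight on different signals, and the player can choose a separate deviation for each $s$. If every $s$ had a profitable deviation, she could combine them into a dominant one. This fails only when two values of $s$ find the same signals typical in every solution, and that is the origin of $\mathrm{WCE}_{s,t}$.

**Corollary 1.** *Suppose that $S$ satisfies the axioms of Theorem 2, that $S(A,2u)=S(A,u)$ for all games, and that some action has probability zero in some solution. Then $S$ is a refinement of $\mathrm{CE}$, and $\mathrm{CE}$ itself has all these properties.*

Although convexity is not an axiom, the logit family has it.

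**Proposition 1.** *Let $\lambda\ge0$ and $s\in\mathbb R$, and let $G$ be any game.*

1. *$\mathrm{LCE}_{\lambda,s}(G)$ is compact and convex.*
2. *It contains the outcome of any finite information structure in which each player, given her signal, independently plays $a$ with probability proportional to $e^{\lambda K_s[X]}$, where $X$ is the conditional payoff lottery of $a$.*
3. *Each player has a strategy for repeated play, using only her own payoff function and past action profiles, such that when all use these strategies the empirical distribution of play converges almost surely to $\mathrm{LCE}_{\lambda,s}(G)$.*

The proof is in Appendix E. Part 3 is the logit counterpart of the learning theorem of Hart and Mas-Colell (2000).

## 5 Interim Monotonicity and Restricted Domains

Permutation-monotonicity compares ex ante lotteries. One can instead compare lotteries after the recommendation has been received.

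**Definition 7.** $S$ satisfies *interim monotonicity* if, in every solution, $\mu_i(b)>0$ and $X_{a|b}>_{\rm FOSD}X_{b|b}$ imply $\mu_i(a)\ge\mu_i(b)$.

On product distributions this is exactly distribution-monotonicity.

**Theorem 3.** *Let $S$ be defined on a class of games closed under composition and permutation of players, with empty values allowed. Suppose that $S$ permits bracketing and satisfies interim monotonicity and anonymity. Then there is a statistic $\Phi=\Phi_m$ such that one of the following holds:*

1. *Every solution is $\Phi$-obedient.*
2. *There is $\lambda\ge0$ such that every solution has full-support marginals and satisfies*
$$\lambda\big(\Phi[X_{a|b}]-\Phi[X_{b|b}]\big)\le\log\frac{\mu_i(a)}{\mu_i(b)}\qquad\text{for all }i,a,b.\tag{5}$$

For product distributions, these are the two kinds of statistic response equilibria. So Theorem 3 contains Theorem 2 of SSTW, and shows that its form persists on zero-sum games and on symmetric games. The proof, in Appendix A, uses no test games. For $\Phi=\mathbb E$ and $\lambda>0$, condition (5) is (1), so the interim and ex ante approaches then lead to the same concept.

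## 6 Conclusion

Bracketing remains highly restrictive under correlation, and the timing of the monotonicity comparison determines which risk attitudes survive. Interim comparisons lead to general monotone additive statistics. Ex ante comparisons lead to CARA utility, its two limits, and one weighted-utility family.

Two questions remain. We have not found the maximal concepts inside $\mathrm{LCE}_{\lambda,\pm\infty}$. Nor have we classified the correlated concepts that satisfy the ex ante axiom for transpositions only.

## Appendix A. Preliminary Results and Proof of Theorem 3

We treat lotteries as measures, with convolution $*$ and point masses $\delta_x$. We write $K[X]$ for the continuous function $s\mapsto K_s[X]$ on $\overline{\mathbb R}$. In a product of solutions, conditional lotteries convolve and marginal probabilities multiply. We argue for player 1, and anonymity transfers each conclusion to the others with the same parameters. Players not mentioned in the description of a game have one action and zero payoffs.

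**Proposition 2** (Aubrun and Nechita, 2009). *If $X,Y$ are finitely supported lotteries with $K_s[X]>K_s[Y]$ for all $s\in\overline{\mathbb R}$, then $X^{*N}>_{\rm FOSD}Y^{*N}$ for all large $N$.*

**Lemma 1.** *Let $E$ be a nonempty compact metric space. Suppose that $\mathcal C\subseteq C(E)$ is closed under addition and contains no strictly positive function. Then some probability measure $m$ on $E$ has $\int h\,dm\le0$ for all $h\in\mathcal C$.*

*Proof.* No positive combination of members of $\mathcal C$ is strictly positive. Otherwise we could perturb its coefficients to rationals and clear denominators. By Hahn–Banach, a nonzero functional separates the cone generated by $\mathcal C$ from the open cone of strictly positive functions. This functional is positive, so after normalization it is a probability measure. ∎

*Proof of Theorem 3.* Let $E$ be $\overline{\mathbb R}$ together with an isolated point $\star$. Take a solution $\mu$, actions $a,b$ with $\mu_1(b)>0$, and a real number $\ell\ge\log(\mu_1(a)/\mu_1(b))$, where $\log0=-\infty$. Define
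$$h=K[X_{a|b}]-K[X_{b|b}]\ \text{ on }\overline{\mathbb R},\qquad h(\star)=-\ell.$$
By bracketing, the set of all such functions is closed under addition.

Suppose that some $h$ is strictly positive. Then $\mu_1(a)<\mu_1(b)$. By Proposition 2, the actions $(a,\dots,a)$ and $(b,\dots,b)$ violate interim monotonicity in a high power of $\mu$.

Lemma 1 therefore gives a measure $(1-\beta)m+\beta\delta_\star$, with $m$ a probability measure on $\overline{\mathbb R}$, such that always
$$(1-\beta)\big(\Phi_m[X_{a|b}]-\Phi_m[X_{b|b}]\big)\le\beta\ell.$$
If $\beta=0$, this is obedience. If $\beta>0$, it bounds $\ell$ from below, so $\mu_1(a)>0$. Then (5) holds with $\lambda=(1-\beta)/\beta$. ∎

From here through Appendix C, $S$ satisfies the axioms of Theorem 2. A *decision problem* is a game in which only player 1 has a choice.

**Lemma 2.** *One of the following holds:*

- *(Best-response case.) In every solution of every decision problem, only payoff-maximizing actions are played.*
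- *(Logit case.) There is $\lambda\ge0$ such that, in every solution of every decision problem, an action paying $x$ has probability proportional to $e^{\lambda x}$.*

*Proof.* Consider the class of games in which each player's payoff depends only on her own action. It is closed under composition and permutation of players. On this class, permutation-monotonicity applied to transpositions gives interim monotonicity. Apply Theorem 3, noting that $\Phi[\delta_x]=x$. ∎

## Appendix B. The Best-Response Case

Call a $2\times2$ game *cyclic* if strictly profitable unilateral deviations lead around all four cells. For $x,y>0$, define a cyclic game $P(x,y)$ as follows. Both players have a safe action $\sigma$ paying $0$ and a risky action $\rho$. Player 1's risky action pays $x$ against $\rho$ and $-y$ against $\sigma$. Player 2's pays $x$ against $\sigma$ and $-y$ against $\rho$. Let
$$L_q=\frac{q\delta_x+\delta_{-y}}{1+q}.$$

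**Lemma 3.** *Let $\Phi=\Phi_m$.*

*(a) A $\Phi$-obedient distribution of a cyclic game has full support.*

*(b) If $m(\mathbb R)=1$ and $\mu$ is $\Phi$-obedient in $P(x,y)$, then player 1's lottery $X_{\rho|\rho}$ is $L_q$ for $q=\mu(\rho,\rho)/\mu(\rho,\sigma)$, and $\Phi[L_q]=0$.*

*Proof.* (a) Take a cell in the support, and the player who gains by deviating there. The other cell in which she has the same action must also be in the support, since otherwise she would disobey. That cell is the preceding one in the cycle, so all four cells are reached.

(b) Consider the odds that the risky action wins, given each recommendation. For player 1 they are $q$ and $\bar q=\mu(\sigma,\rho)/\mu(\sigma,\sigma)$. For player 2 they are $p=\mu(\sigma,\rho)/\mu(\rho,\rho)$ and $\bar p=\mu(\sigma,\sigma)/\mu(\rho,\sigma)$. Obedience gives
$$\Phi[L_q]\ge0\ge\Phi[L_{\bar q}],\qquad\Phi[L_p]\ge0\ge\Phi[L_{\bar p}].$$
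Since $\Phi[L_q]$ is strictly increasing in $q$, we get $q\ge\bar q$ and $p\ge\bar p$. But $q/\bar q=\bar p/p$. Hence $q=\bar q$ and $\Phi[L_q]=0$. ∎

**Proposition 3.** *In the best-response case, $S$ refines some $\mathrm{CE}_s$ or some $\mathrm{WCE}_{s,t}$.*

*Proof.* A *partial deviation* consists of a solution $\mu$, a nonempty set $B\subseteq\operatorname{supp}\mu_1$, and any map $\varphi\colon B\to A_1$. Its lotteries are
$$X=\sum_{b\in B}\frac{\mu_1(b)}{\mu_1(B)}X_{\varphi(b)|b},\qquad Y=\sum_{b\in B}\frac{\mu_1(b)}{\mu_1(B)}X_{b|b},$$
and its *gain* is $h=K[X]-K[Y]$. The product of two partial deviations is a partial deviation, so gains are closed under addition.

*Step 1: no gain is strictly positive.* Otherwise $h>\varepsilon$ on $\overline{\mathbb R}$ for some $\varepsilon>0$. Using Proposition 2, pass to a power of the partial deviation and rescale $\varepsilon$, so that $X*\delta_{-\varepsilon}>_{\rm FOSD}Y$.

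Compose the game with a decision problem that has an action $o$ paying $0$ and, for each $b\in B$, an action $o_b$ paying $-\varepsilon$. Only $o$ is played. The transpositions of $(b,o)$ with $(\varphi(b),o_b)$, for $b\in B$, are disjoint. Together they change the ex ante lottery by
$$\mu_1(B)\,(X*\delta_{-\varepsilon}-Y).\tag{6}$$
This contradicts permutation-monotonicity.

Let $\mathcal M$ be the set of probability measures $m$ on $\overline{\mathbb R}$ with $\int h\,dm\le0$ for all gains $h$. It is convex and weakly compact, and Lemma 1 shows that it is nonempty. Taking singletons for $B$ shows that every solution is $\Phi_m$-obedient for every $m\in\mathcal M$.

*Step 2: every $m\in\mathcal M$ has $m(\mathbb R)=1$.* Suppose that $\varepsilon=m(\{\pm\infty\})>0$. We use a cyclic game from SSTW:

| | $L$ | $R$ |
|---|---|---|
| $U$ | $(1+1/\varepsilon,\ 0)$ | $(0,\ 1)$ |
| $D$ | $(-1/\varepsilon,\ 1)$ | $(1,\ 0)$ |

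By Lemma 3(a), a solution has full support. So $K_s[X_{U|D}]-K_s[X_{D|D}]$ equals $1/\varepsilon$ at $s=\pm\infty$, and is at least $-1$ elsewhere. Its integral is at least $1-(1-\varepsilon)>0$, contradicting obedience.

*Step 3: $\mathcal M$ is closed under conditioning on signals.* Fix a solution $\nu$ of any game, with obedient lotteries $Z_b=X_{b|b}$, and fix a recommended action $b^*$. For real $s$, let
$$\tau(s)=\frac{\nu_1(b^*)\widehat Z_{b^*}(s)}{\sum_b\nu_1(b)\widehat Z_b(s)}.$$
Take $m\in\mathcal M$ and a threshold $\theta$ with $m(\tau=\theta)=0$. We claim that every gain $h$ satisfies
$$\int_{\{\tau>\theta\}}h\,dm\le0\qquad\text{and}\qquad\int_{\{\tau<\theta\}}h\,dm\le0.\tag{7}$$

Let $h$ be the gain of $(\mu,B,\varphi)$. In the solution $\mu\times\nu^N$, consider the following partial deviation on $B\times(\operatorname{supp}\nu_1)^N$. The player obeys in all copies of $\nu$. She applies $\varphi$ in the first component if $b^*$ is recommended in more than $\theta N$ copies, and obeys otherwise.

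Let $p_N(s)$ be the probability that a binomial variable with parameters $N$ and $\tau(s)$ exceeds $\theta N$. The gain of this deviation is
$$h_N(s)=\frac1s\log\big(1-p_N(s)+p_N(s)e^{sh(s)}\big)\quad\text{for real }s\neq0,$$
and $h_N(0)=p_N(0)h(0)$. Thus $|h_N|\le|h|$. By the law of large numbers, $h_N\to h\mathbf 1_{\{\tau>\theta\}}$ at $m$-almost every point. Dominated convergence gives the first inequality in (7). Deviating on the complementary event gives the second.

*Step 4: an extreme point.* By Krein–Milman, $\mathcal M$ has an extreme point $m$. Suppose that some $\tau$ is not $m$-almost surely constant. Then we can choose $\theta$ with $m(\tau=\theta)=0$ and $0<m(\tau>\theta)<1$. By (7), both conditional measures belong to $\mathcal M$, contradicting extremality.

Each $\tau$ is continuous, so it is constant on $F=\mathbb R\cap\operatorname{supp}m$. Hence, in every solution and for all recommended $b,b'$,
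$$\widehat X_{b|b}(s)\big/\widehat X_{b'|b'}(s)\quad\text{is constant over }s\in F.\tag{8}$$

Apply (8) to a solution of $P(1,1)$. The safe action gives $\delta_0$, and by Lemma 3(b) the risky action gives a lottery $L=L_q$ with $\Phi_m[L]=0$. So $\widehat L$ is constant on $F$. Since $\widehat L$ is strictly convex, $F$ has at most two points.

If $F=\{s\}$, then $S$ refines $\mathrm{CE}_s$. Otherwise $m=\alpha\delta_s+(1-\alpha)\delta_t$ with $t<s$ and $0<\alpha<1$, and
$$\alpha K_s[L]+(1-\alpha)K_t[L]=0,\qquad sK_s[L]-tK_t[L]=0.$$
Because $L$ is nondegenerate, $K_t[L]<K_s[L]$. The two equations therefore have a nonzero solution, which forces $(s,-t)=(s-t)(\alpha,1-\alpha)$. Thus $t<0<s$ and $\Phi_m=\Phi_{s,t}$. Finally, (8) says that $\Phi_{s,t}[X_{b|b}]$ does not depend on $b$. So $S$ refines $\mathrm{WCE}_{s,t}$. ∎

## Appendix C. The Logit Case

Assume the logit case, with parameter $\lambda$. All solutions have full-support marginals. Indeed, suppose $\mu_1(a)=0<\mu_1(b)$, and compose with a decision problem whose two actions pay $0$ and a large amount $L$. Transposing $(b,0)$ and $(a,L)$ gives a dominant lottery.

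For a permutation $\pi$ in a solution, let $g=X^\pi-X^{\rm id}$. Its *tail* is $T(x)=g((x,\infty))$, a right-continuous step function with compact support. The axiom says that $T$ cannot be both nonnegative and nonzero. Put
$$\widehat T(s)=\int T(x)e^{sx}\,dx=\int f_s\,dg,$$
so that $\widehat g(s)=s\widehat T(s)$.

Call $T$, or $\pi$, *$s$-profitable* for real $s$ if $\widehat T(s)>0$. Call it *$\infty$-profitable* if $\widehat T(s)>0$ for all large $s$, or equivalently if the last nonzero value of $T$ is positive. Define $(-\infty)$-profitability symmetrically, using the first nonzero value. The set of $s\in\overline{\mathbb R}$ at which $T$ is profitable is open. It does not change when $T$ is translated or convolved with a lottery.

**Lemma 4.** *Let $T_1,\dots,T_k$ be right-continuous step functions with compact support. Suppose that for each $s\in\overline{\mathbb R}$, one of them is $s$-profitable. Then there are finitely many translates $T_j(\cdot-z)$, all vanishing outside some interval $[\alpha,\beta)$, and positive coefficients $\gamma_{j,z}$, such that $\sum\gamma_{j,z}T_j(\cdot-z)>0$ on $[\alpha,\beta)$.*

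*Proof.* Repeating a function if necessary, assume that $k\ge2$, that $T_1$ is $(-\infty)$-profitable, and that $T_k$ is $\infty$-profitable. Translate $T_1$ far to the left and $T_k$ far to the right. Then all the functions vanish outside an interval $[\alpha,\beta)$ with $T_1(\alpha)>0$ and $T_k(\beta-)>0$.

Let $V$ be the indicator of this interval, and let $h_j=\widehat T_j/\widehat V$. Each $h_j$ extends continuously to $\overline{\mathbb R}$, with $h_j(-\infty)=T_j(\alpha)$ and $h_j(\infty)=T_j(\beta-)$. At each point some $h_j$ is positive, so $\sum_jh_j^+h_j>0$ on $\overline{\mathbb R}$.

Approximate each $h_j^+$ uniformly by a Bernstein polynomial in the variable $e^s/(1+e^s)\in[0,1]$. This gives an integer $N$ and coefficients $\gamma_{j,l}\ge0$ with
$$\sum_j\sum_{l=0}^N\gamma_{j,l}\frac{e^{ls}}{(1+e^s)^N}\,h_j(s)>0\qquad\text{on }\overline{\mathbb R}.$$
Let $W=\sum\gamma_{j,l}T_j(\cdot-l)$, and rename $\beta+N$ as $\beta$. At real $s$, the display gives $\widehat W(s)>0$. At $s=\pm\infty$, it gives $W(\alpha)>0$ and $W(\beta-)>0$.

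By the Jordan decomposition, $W$ is a positive multiple of the tail of $X-Y$, where $X$ and $Y$ are lotteries with disjoint supports in $[\alpha,\beta]$. The signs at the ends give
$$\max X=\beta>\max Y,\qquad\min X>\alpha=\min Y.$$
Together with $\widehat W>0$, this yields $K[X]>K[Y]$ on $\overline{\mathbb R}$. By Proposition 2, $X^{*M}>_{\rm FOSD}Y^{*M}$ for some $M$. Now
$$X^{*M}-Y^{*M}=(X-Y)*Z,\qquad Z=\sum_{l=0}^{M-1}X^{*l}*Y^{*(M-1-l)}.$$
So $W*Z\ge0$, and it is a nonnegative combination of translates of the $T_j$ that vanish outside $[M\alpha,M\beta)$.

Moreover, $W*Z$ is positive on $[M\alpha,M\alpha+\eta)$ and on $[M\beta-\eta,M\beta)$ for some $\eta>0$. This is because only $Y^{*M}$ has an atom at $M\alpha$, and only $X^{*M}$ has one at $M\beta$. Sum the translates of $W*Z$ by $0,\eta,\dots,J\eta$, where $J\eta\ge M(\beta-\alpha)$. The result is positive on all of $[M\alpha,M\beta+J\eta)$. Discard the terms with zero coefficients. ∎

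**Lemma 5.** *There is $s\in\overline{\mathbb R}$ such that no permutation in any solution is $s$-profitable.*

*Proof.* Suppose not. By compactness, there are finitely many solutions and permutations $\pi_1,\dots,\pi_k$ such that for each $s$ one of them is $s$-profitable. Take the product $\mu$ of these solutions, and let each $\pi_j$ act on its own component. This convolves its tail with a lottery, so the resulting tails $T_j$ satisfy the hypothesis of Lemma 4.

The sum given by that lemma takes finitely many values on $[\alpha,\beta)$. It therefore stays positive under small changes of the coefficients. After such a change and a rescaling, we may assume that each $n_{j,z}=\gamma_{j,z}e^{-\lambda z}$ is a positive integer.

Compose with a decision problem that has, for each pair $(j,z)$, exactly $n_{j,z}$ actions labeled $j$ and paying $z$. Consider the permutation $(b,o)\mapsto(\pi_j(b),o)$, where $j$ is the label of $o$. Its tail is a positive multiple of
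$$\sum n_{j,z}e^{\lambda z}T_j(\cdot-z)=\sum\gamma_{j,z}T_j(\cdot-z).$$
This is nonnegative and nonzero, a contradiction. ∎

**Lemma 6.** *Let $s\in\overline{\mathbb R}$. If no permutation in any solution is $s$-profitable, then $S$ refines $\mathrm{LCE}_{\lambda,s}$.*

*Proof.* Fix a solution $\mu$, and write
$$k_b=K_s[X_{b|b}],\qquad w_b=\mu_1(b)e^{-\lambda k_b}.$$
Take any finite closed walk through pairs $(b,z)\in A_1\times\mathbb R$. Build a decision problem with one action for each position of the walk, paying $z-k_b$ when the walk is at $(b,z)$. Pairing that action with $b$ identifies the positions with distinct actions of the composite game. Their probabilities are proportional to $w_be^{\lambda z}$. The walk thus defines a cyclic permutation, which cannot be $s$-profitable.

*Real $s$.* Let $D_{ab}=k_a-K_s[X_{a|b}]$ and $\kappa=\lambda+s$. Up to a common positive factor, a step from $(b,z)$ to $(a,z')$ changes the expectation of $f_s$ by
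$$w_be^{\lambda z}\big[f_s(z'-D_{ab})-f_s(z)\big].$$
These changes have a nonpositive sum along every closed walk. We use two kinds of moves:

- A *jump* from $(b,z)$ to $(a,z+D_{ab})$ contributes zero.
- A *slide* from $(b,z)$ to $(b,z')$ in small steps contributes $w_b\int_z^{z'}e^{\kappa t}\,dt$ in the limit, in either direction.

Start at $(b,z)$, slide to $(b,0)$, jump to $(a,D_{ab})$, slide to $(a,z-D_{ba})$, and jump back. This gives
$$w_b\int_z^0e^{\kappa t}\,dt+w_a\int_{D_{ab}}^{z-D_{ba}}e^{\kappa t}\,dt\le0\qquad\text{for all }z\in\mathbb R.\tag{9}$$
We deduce that there is a function $v\colon A_1\to\mathbb R$ with
$$v(b)-v(a)\le D_{ab}\qquad\text{and}\qquad w_b\propto e^{\kappa v(b)}.\tag{10}$$

If $\kappa\ne0$, let $\kappa z\to-\infty$ in (9). Then $(w_b-w_ae^{\kappa D_{ab}})/\kappa\le0$. For either sign of $\kappa$, the function $v(b)=(\log w_b)/\kappa$ satisfies (10).

If $\kappa=0$, the left side of (9) is affine in $z$ with slope $w_a-w_b$, so $w$ is constant. Now jump around any cycle $b_0,b_1,\dots,b_r=b_0$ and slide back to the starting point. This shows that $\sum_lD_{b_{l+1}b_l}\ge0$. Let $v(b)$ be the minimum of such sums over all paths starting at $b$, including the empty path. The minimum is finite because cycles are nonnegative, and $v$ satisfies (10).

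Set $c(b)=k_b+v(b)$. The inequality in (10) is (2). Also,
$$\mu_1(b)e^{s(k_b-c(b))}=w_be^{\lambda k_b-sv(b)}\propto e^{\lambda c(b)},$$
which is (3).

*The case $s=\infty$.* Let $\bar X_{a|b}=X_{a|b}*\delta_{-k_a}$, so that $\bar X_{a|a}$ has maximum $0$. For $\eta>0$ and large $L$, use the walk
$$(b,0)\to(a,\eta)\to(a,-L)\to(b,-L)\to(b,0).$$
The change $g$ in the ex ante lottery is a positive multiple of
$$\big(w_b\bar X_{a|b}-w_ae^{\lambda\eta}\bar X_{a|a}\big)*\delta_\eta+g_0,$$
where $g_0$ is supported on $(-\infty,0]$.

As $t\to\infty$, the transform $\widehat g_0(t)$ stays bounded, while the transform of $\bar X_{a|a}*\delta_\eta$ tends to infinity. The ratio of $\widehat g(t)$ to the latter therefore tends to a positive multiple of $w_br_{ab}-w_ae^{\lambda\eta}$. The walk is not $\infty$-profitable, so this limit is at most zero. Letting $\eta\to0$ gives (4).

*The case $s=-\infty$.* Use the same walk with $-\eta$ in place of $\eta$ and $L$ in place of $-L$. Now $g_0$ is supported on $[0,\infty)$, and the limit as $t\to-\infty$ is a positive multiple of $w_br_{ab}-w_ae^{-\lambda\eta}$. Since $\widehat T(t)=\widehat g(t)/t$ and $t<0$, this limit must be at least zero. Again (4) follows. ∎

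## Appendix D. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* The classification follows from Lemma 2, Proposition 3, and Lemmas 5 and 6. We turn to the converse, for finite parameters.

*The axioms hold.* Anonymity is immediate. Bracketing follows from additivity of the statistics, adding tolls across components in the case of $\mathrm{LCE}_{\lambda,s}$. Each set contains the corresponding independent statistic response equilibria. These exist in every game: by Proposition 1 of SSTW, logit equilibria exist for every $\Phi_m$, and Nash equilibria exist for $\Phi_m$ when $m(\mathbb R)=1$.

For permutation-monotonicity, it suffices to find a strictly increasing function whose expectation no permutation raises. For $\mathrm{CE}_s$, take $f_s$.

For $\mathrm{WCE}_{s,t}$, let $v$ be the common value of the player's recommendations, and take $\psi(x)=e^{s(x-v)}-e^{t(x-v)}$. This is strictly increasing, and $\int\psi\,dX$ has the sign of $\Phi_{s,t}[X]-v$. Hence $\int\psi\,dX^\pi\le0=\int\psi\,dX^{\rm id}$.

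For $\mathrm{LCE}_{\lambda,s}$, let $y_b=K_s[X_{b|b}]-c(b)$, and use the identity $f_s(y+x)=f_s(y)+e^{sy}f_s(x)$. By (2) and (3), for some constant $C>0$,
$$\int f_s\,dX^\pi\le\sum_b\mu_i(b)f_s\big(y_b+c(\pi(b))\big)=\sum_b\mu_i(b)f_s(y_b)+C\sum_be^{\lambda c(b)}f_s\big(c(\pi(b))\big),$$
with equality for $\pi={\rm id}$. By the rearrangement inequality, the identity maximizes the last sum.

*Maximality.* By the classification, it suffices to show that a listed concept with finite parameters refines no other listed concept. A decision problem with payoffs $0$ and $1$ separates the third family from the first two, and determines $\lambda$.

To treat the first two families together, write $K_s=\Phi_{s,0}$ for $s>0$, $K_t=\Phi_{0,t}$ for $t<0$, and $K_0=\Phi_{0,0}$. By Lemma 3(b), the odds $q$ in any solution of $P(x,y)$ are
$$q(x,y)=\frac{e^{-ty}-e^{-sy}}{e^{sx}-e^{tx}},$$
or $y/x$ if $s=t=0$. Thus
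$$s=-\lim_{x\to\infty}\frac{\log q(x,1)}x,\qquad t=-\lim_{y\to\infty}\frac{\log q(1,y)}y.\tag{11}$$
So distinct members of these families are disjoint in some game.

For the third family, let player 2 choose $y\in\{0,1\}$ and receive zero. Let player 1 have two actions $a,b$, both paying $y$. For small $\varepsilon>0$, put
$$\mu(a,y)=\tfrac14+\varepsilon\zeta_y,\qquad\mu(b,y)=\tfrac14-\varepsilon\zeta_y,\qquad(\zeta_0,\zeta_1)=(e^s,-1).$$
Player 2's marginal is uniform, so her conditions hold. For real $s'$, condition (2) for player 1 holds exactly when her tolls are equal, and (3) then reads $\zeta_0+\zeta_1e^{s'}=0$. For $s'=\infty$, condition (4) requires $\zeta_1=0$, and for $s'=-\infty$ it requires $\zeta_0=0$. Hence $\mu\in\mathrm{LCE}_{\lambda,s'}$ exactly when $s'=s$. ∎

*The limiting cases occur.* Let $\lambda>0$. The concept $\mathrm{LQRE}_{\lambda K_\infty}$ is anonymous and permits bracketing. A permutation rearranges the probabilities attached to the lotteries $X_a$. Among the actions whose probability changes, those with the highest maximum had the highest probability, so they lose probability. The top atom of $X^\pi-X^{\rm id}$ is then negative, which rules out dominance. The argument for $K_{-\infty}$ is symmetric.

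Neither concept refines a listed concept with finite parameters. To see this, let an indifferent player 2 mix uniformly, while player 1 chooses between $0$ and the resulting fair bet $X$ on $\pm1$. Her log-odds are $\lambda K_s[X]$, which determines $s$.

*Proof of Theorem 1.* Expectation-monotonicity implies permutation-monotonicity, so Lemma 2 applies. In the logit case no permutation is $0$-profitable, and Lemma 6 shows that $S$ refines $\mathrm{LCE}_\lambda$.

In the best-response case, use the transposition behind (6) with $B=\{b\}$ and $\varphi(b)=a$. It gives $\mathbb E[X_{a|b}]-\varepsilon\le\mathbb E[X_{b|b}]$ for every $\varepsilon>0$. So $S$ refines $\mathrm{CE}$. The converse was shown above, with $f_0$ as the increasing function. ∎

*Proof of Corollary 1.* The unplayed action excludes the third family. Invariance gives $q(2x,2y)=q(x,y)$, so (11) gives $s=2s$ and $t=2t$. Hence $s=t=0$. That $\mathrm{CE}$ has the stated properties is immediate from Theorem 2 and its definition. ∎

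## Appendix E. Proof of Proposition 1

Let $C_i\subseteq\Delta(A)$ be the set of distributions satisfying player $i$'s conditions in Definition 6, so that $\mathrm{LCE}_{\lambda,s}(G)=\bigcap_iC_i$.

By (2), tolls differ from each other by at most the range of $u_i$. By (3), the marginal $\mu_i$ is then bounded away from zero uniformly on $C_i$. Normalizing the tolls and passing to limits shows that $C_i$ is compact.

For convexity, let $\kappa=\lambda+s$ and
$$M_{ab}=\sum_{a_{-i}}\mu(b,a_{-i})e^{su_i(a,a_{-i})},$$
which is linear in $\mu$. Condition (3) reads $M_{bb}\propto e^{\kappa c(b)}$. There are three cases.

- *$s\ne0$ and $\kappa\ne0$.* With $\theta=s/\kappa$, condition (2) becomes
$$\operatorname{sign}(s)\big(M_{ab}-M_{aa}^{\theta}M_{bb}^{1-\theta}\big)\le0.$$
If $s>0$, then $0<\theta\le1$ and the product is concave. If $s<0$, then $\theta<0$ or $\theta\ge1$, and the product is convex. In both cases the constraint is convex.

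- *$s=0$ and $\lambda>0$.* Multiply (1) by $\mu_i(b)$. The left side becomes linear, and the right side is a positive multiple of the concave function $\mu_i(b)\log(\mu_i(a)/\mu_i(b))$.

- *$\kappa=0$.* Condition (3) says that all $M_{bb}$ are equal, which is linear. As in the proof of Lemma 6, tolls satisfying (2) exist exactly when $\sum_l\big(K_s[X_{b_{l+1}|b_l}]-K_s[X_{b_l|b_l}]\big)\le0$ around every cycle. For $s=0$ the marginal is uniform, so these constraints are linear. For $s<0$ they say that the geometric mean of the $M_{b_{l+1}b_l}$, a concave function, is at least the common value of the $M_{bb}$.

This proves part 1.

For $q\in\Delta(A_{-i})$, let $X_a$ be the law of $u_i(a,\cdot)$ under $q$, and let $p_q(a)\propto e^{\lambda K_s[X_a]}$. Then $p_q\times q\in C_i$, with tolls $c(a)=K_s[X_a]$. Conditioning on player $i$'s signal expresses the outcome in part 2 as a mixture of such products. It therefore lies in $C_i$ for each $i$.

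For part 3, we use Blackwell's (1956) theorem. In a finite repeated game with vector payoffs, a player can force the average payoff to approach a closed convex set almost surely, provided that against every mixed action of the opponent she has a mixed action with expected payoff in the set. Take the vector payoff of a profile to be the point mass at that profile, and treat the other players as one opponent. Since $p_q\times q\in C_i$ for every $q$, player $i$ can approach $C_i$, a set that depends only on $u_i$. When all players do so, compactness implies that the empirical distribution approaches $\bigcap_iC_i$. ∎
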